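# EXACT COORDINATION OF CONCAVE AGENTS USING POLYNOMIAL PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose, Harker and Ungar showed that a quadratic charge for resources brings a system of concave agents into equilibrium. The resulting allocation, however, can be suboptimal however small the quadratic term is. We obtain exact optimality for the same agents: those with continuous concave revenues, compact convex feasible sets containing zero, and continuous, convex, nonnegative resource usage vanishing at zero. For $n$ agents and any strictly positive supply of $m$ resources, there is one tariff, common to all agents, under which each resource demand is unique and every profile of best responses is optimal. It is a sum of $m$ univariate polynomials of degree at most $2n$. This degree cannot be lowered, and for $n\ge3$ convex tariffs do not suffice. We also determine how many real parameters a countable union of semialgebraic families of tariffs must have. Exactly $mn$ are needed to handle every positive supply. If usage is linear and $n\ge2$, exactly $2m$ are needed to handle almost every supply.

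## Introduction

A coordinator who posts prices wants the agents to reach the system optimum without further instructions. Shadow prices do not achieve this. A locally constrained agent is often indifferent among many bundles at those prices, and arbitrary choices among them need not be jointly feasible [1].

Jennergren [2] removed the indifference for linear programs by charging the unit price $p+qr$ for a bundle $r$. Jose, Harker and Ungar [3] extended the existence of equilibria under this charge to concave agents. Such an equilibrium maximizes total revenue minus a quadratic penalty. For linear programs a small penalty leaves the solution optimal [4]. For general convex programs, Friedlander and Tseng [5] proved that it does so if and only if an associated selection problem has a Lagrange multiplier. That condition can fail with two agents and one resource.

Other work has given up exactness, uniqueness or equal treatment. Cummings et al. [6] coordinate separable convex programs approximately, by broadcasting the prices of a regularized problem. Nonlinear duality theory [7] provides price functions that support an optimum without making it the only response. Proximal decomposition [8] gives each agent its own penalty, centered at its own target. Harks [9] characterizes when linear prices enforce a resource vector, including unique enforcement. Closest in form to our tariffs are the price curves of Goel, Hulett and Plaut [10], which support allocations among Leontief agents with budgets. We know of no earlier result that gives exact optimality and unique demands for all the agents of [3] with a common charge for each resource.

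This paper proves such a result and shows that it is sharp. Provided that a shadow price exists, polynomial charges of degree $2n$ coordinate $n$ agents exactly (Proposition 1). For one agent this is the degree used by Jennergren. No smaller degree works in general, and for $n\geq3$ neither do convex charges, which include the extensions suggested in [3] (Proposition 2).

We then count real parameters, in the tradition of Mount and Reiter [11]. In a different model of exchange, Calsamiglia [12] found that the size of an exact broadcast must grow with the number of agents (see the account in [6]). Our worst-case count of $mn$ behaves in the same way. For agents with linear usage, however, this growth is caused by a null set of supplies, outside of which $2m$ real parameters suffice (Proposition 3).

## The Need for Polynomial Pricing

We use the agents of [3], indexed by $j=1,\dots,n$. Resources are indexed by $i=1,\dots,m$.

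**Definition 1** (NLP Agent). Agent $j$ has a compact convex feasible set $X^j\subset\mathbb R^{n_j}$ containing $0$, a continuous concave revenue $f_j:X^j\to\mathbb R$, and a continuous usage map $R^j:X^j\to\mathbb R^m_+$ with convex components and $R^j(0)=0$. □

Given a supply $\bar R\in\mathbb R^m_+$, the *system problem* is

$$\max\Big\{\sum_j f_j(x^j)\ :\ x^j\in X^j,\ \sum_jR^j(x^j)\le\bar R\Big\}.\tag{1}$$

**Definition 2** (Coordination). A *tariff* is a function $T:\mathbb R^m_+\to\mathbb R$ with $T(0)=0$. It is *separable* if $T(r)=\sum_iT_i(r_i)$. A *best response* of Agent $j$ maximizes $f_j(x)-T(R^j(x))$ over $X^j$. The tariff *coordinates* the system if every agent has a best response, all best responses of an agent use the same bundle of resources, and every profile of best responses solves Eq. 1. □

We require unique bundles, whereas Proposition 1 of [3] asserts unique activities. The latter is not attainable in general: if revenue and usage depend only on $x_1+x_2$, no tariff distinguishes $(1,0)$ from $(0,1)$.

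Augmented pricing is the tariff $T(r)=p^Tr+q\|r\|^2$. It can fail to coordinate a very small system.

**Example 1.** Two agents share three units of one resource. Both have $X^j=[0,3]$ and $R^j(x)=x$, and their revenues are

$$f_1(x)=x,\qquad f_2(x)=x-(x-1)^2.$$

The unique optimum is $(x^1,x^2)=(2,1)$. For these to be best responses to an augmented price, we need $p+4q=1$ and $p+2q=1$. Hence $q=0$ and $p=1$, and Agent 1 is then indifferent among all its activities. No pair $(p,q)$ coordinates this system. □

**Example 2.** In the same system, charge the unit price $0.76+0.30r-0.16r^2+0.03r^3$. With $s=r-1$, the total charge is

$$T(r)=r+0.01\,(3s^4-4s^3-7).$$

Agent 1 minimizes $3s^4-4s^3$ and chooses $r=2$. Agent 2 minimizes $s^2\big(1+0.01(3s^2-4s)\big)$ and chooses $r=1$. Both choices are unique, so this tariff coordinates the system. □

## Existence Conditions for Polynomial Prices

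Let $\pi_j(p)=\max_{x\in X^j}\{f_j(x)-p^TR^j(x)\}$. A *shadow price* is a vector $p\ge0$ for which $p^T\bar R+\sum_j\pi_j(p)$ equals the optimal value of Eq. 1. If $\bar R>0$ componentwise, then zero activity is a Slater point, and a shadow price exists.

Our main result is the following.

**Proposition 1.** *Suppose a system of $n$ NLP agents has a shadow price $p$, as it does whenever $\bar R>0$. There are polynomials $\phi_1,\dots,\phi_m$ of degree at most $2n$, with $\phi_i(0)=0$, such that*

$$T(r)=\sum_{i=1}^m\big(p_ir_i+\epsilon\,\phi_i(r_i)\big)\tag{2}$$

*coordinates the system for all sufficiently small $\epsilon>0$. This tariff is strictly increasing in every $r_i$ with $p_i>0$.*

*If $\phi_i$ is allowed to be a $C^1$ piecewise polynomial for those $i$ with $p_i=0$, then $T$ can also be made nondecreasing in every coordinate.* □

Thus an arbitrarily small change to the shadow prices, on any bounded range of bundles, resolves every indifference without loss of revenue. Some condition on the supply is necessary. An agent with revenue $\sqrt x$ and usage $x$ on $[0,1]$ has positive demand under every polynomial tariff, so it cannot be coordinated by one when $\bar R=0$.

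Fix a shadow price $p$, and define

$$\ell_j(x)=\pi_j(p)-f_j(x)+p^TR^j(x)\ge0,\qquad D_j=\{R^j(x):x\in X^j,\ \ell_j(x)=0\},$$

$$N=\{u\in\mathbb R^m_+:p^Tu=0\},\qquad B=\bar R-N.$$

The *demand set* $D_j$ is nonempty and compact. By complementary slackness, a profile solves Eq. 1 if and only if $\ell_j(x^j)=0$ for all $j$ and $\sum_jR^j(x^j)\in B$.

We first isolate what a perturbation of the shadow prices must do.

**Lemma 1.** *Let $r^j\in D_j$ satisfy $\sum_jr^j\in B$, and let $\Phi:\mathbb R^m\to\mathbb R$ be continuous. Suppose each $r^j$ is both the unique minimizer of $\Phi$ on $D_j$ and a local minimizer of $\Phi$ on $\mathbb R^m$. Then, for all sufficiently small $\epsilon>0$, the tariff $p^Tr+\epsilon(\Phi(r)-\Phi(0))$ coordinates the system, and Agent $j$ demands $r^j$.*

*Proof.* Agent $j$ minimizes

$$\ell_j(x)+\epsilon\big(\Phi(R^j(x))-\Phi(r^j)\big).\tag{3}$$

The set $\{\Phi\ge\Phi(r^j)\}$ contains an open neighborhood $U$ of $D_j$. It contains a neighborhood of $r^j$ by local minimality, and a neighborhood of every other point of $D_j$ by continuity.

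On the compact set $\{x\in X^j:R^j(x)\notin U\}$, the function $\ell_j$ has a positive lower bound. So Eq. 3 is positive there for small $\epsilon$. Elsewhere both terms of Eq. 3 are nonnegative, and they vanish together exactly when $\ell_j(x)=0$ and $R^j(x)=r^j$. These activities are therefore the best responses, and every profile of them solves Eq. 1. □

Next we choose the target bundles. As in exact regularization [4, 5], we take an optimal allocation of least norm. The multiplier required in [5] may not exist, but it does exist once the agents are restricted to the finite grid that this allocation generates. Pricing finitely many quantities by linear duality and then interpolating is also the approach of [10].

**Lemma 2.** *There are $r^j\in D_j$ with $\sum_jr^j\in B$, and $\lambda\in\mathbb R^m$ with $\lambda_i\geq0$ whenever $p_i=0$, that have the following properties. Put $G_i=\{r^1_i,\dots,r^n_i\}$ and $G=\prod_iG_i$.*

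1. *If $z\in D_j$ and $r^j-z\in N$, then $z=r^j$.*
2. *The point $r^j$ is the unique minimizer of $H(z)=\|z\|^2+\lambda^Tz$ on $(D_j+N)\cap G$.*

*Proof.* The closed set $D_j+N$ is convex. To see this, let $\ell_j(x)=\ell_j(x')=0$ and $x''=\theta x+(1-\theta)x'$ with $\theta\in[0,1]$. Put

$$u=\theta R^j(x)+(1-\theta)R^j(x')-R^j(x'')\ge0.$$

Concavity of $f_j$ gives $0\le\ell_j(x'')\le-p^Tu\le0$. Hence $R^j(x'')\in D_j$ and $u\in N$, which proves convexity.

Let $(r^j)$ minimize $\sum_j\|z^j\|^2$ subject to $z^j\in D_j+N$ and $\sum_jz^j\in B$. The feasible set is nonempty and closed, so the minimum is attained. Suppose $z\in D_j$ and $r^j-z\in N$. Replacing $r^j$ by $z$ preserves feasibility, and $0\le z\le r^j$. Minimality forces $z=r^j$. This proves the first property, and it also shows that $r^j\in D_j$.

The polytope $P_j=\operatorname{conv}((D_j+N)\cap G)$ contains $r^j$ and lies in $D_j+N$. So $(r^j)$ still minimizes $\sum_j\|z^j\|^2$ subject to $z^j\in P_j$ and $\sum_jz^j\in B$. These constraints are polyhedral, and Lagrange multipliers therefore exist. Let $\lambda$ be the multiplier of the coupling constraints. Its $i$th component is nonnegative when $p_i=0$, because the $i$th constraint is then an inequality. Each $r^j$ minimizes $H$ on $P_j$, and it does so uniquely by strict convexity. □

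It remains to confine the agents to the grid. We state this step in a form that will also serve in the next section.

For each resource $i$, let $\mathcal Z_i$ be a nonempty finite family of disjoint compact intervals, called *wells*. A well may be a single point. Each well $Z$ has a real *height* $h_Z$. Let $\Omega$ be the set of $z\in\mathbb R^m$ whose coordinates all lie in wells, and for $z\in\Omega$ let $H(z)$ be the sum of the corresponding heights. Let $u_i$ be a continuous function with $u_i(t)-h_Z=O(\operatorname{dist}(t,Z)^2)$ near each $Z\in\mathcal Z_i$. Define

$$\psi_i^M(t)=u_i(t)+M\prod_{Z\in\mathcal Z_i}\operatorname{dist}(t,Z)^2,\qquad \Phi_M(z)=\sum_i\psi_i^M(z_i).\tag{4}$$

**Lemma 3.** *Let $D$ be compact, and let $r$ be the unique minimizer of $H$ on $D\cap\Omega$. For all large $M$, the point $r$ is the unique minimizer of $\Phi_M$ on $D$ and a local minimizer of $\Phi_M$ on $\mathbb R^m$.*

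*Proof.* We have $\Phi_M=H$ on $\Omega$. Because the wells are disjoint, each $Z\in\mathcal Z_i$ has a neighborhood, independent of $M$, on which

$$\psi_i^M(t)\ge h_Z+\operatorname{dist}(t,Z)^2\tag{5}$$

for all large $M$. This proves local minimality.

Suppose that, along a sequence $M\to\infty$, there are points $z^M\in D\setminus\{r\}$ with $\Phi_M(z^M)\le H(r)$. Pass to a subsequence converging to $z\in D$. The $u_i$ are bounded on bounded sets, so $z\in\Omega$. Let $Z_i$ be the well containing $z_i$. For large $M$, Eq. 5 gives

$$H(r)\ge\Phi_M(z^M)\ge H(z)+\sum_i\operatorname{dist}(z^M_i,Z_i)^2.$$

Since $H(z)\ge H(r)$, all the distances vanish. Thus $z^M\in D\cap\Omega$ and $H(z^M)\le H(r)$. This forces $z^M=r$, a contradiction. □

*Proof of Proposition 1.* Take $r^j$, $\lambda$ and $G_i$ from Lemma 2. Let the wells for Resource $i$ be the points $g\in G_i$, with heights $h_i(g)=g^2+\lambda_ig$. By Hermite interpolation, there is a polynomial $u_i$ of degree at most $2|G_i|-1$ with

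$$u_i(g)=h_i(g),\qquad u_i'(g)=0\qquad(g\in G_i).$$

Then $\psi_i^M$ is a polynomial of degree $2|G_i|\le2n$. By Lemmas 2 and 3, $\Phi_M$ satisfies the hypotheses of Lemma 1 for large $M$. Hence Eq. 2 coordinates the system with $\phi_i=\psi_i^M-\psi_i^M(0)$. The leading coefficient of $\phi_i$ is positive, so $\phi_i'$ is bounded below on $\mathbb R_+$. Consequently $p_i+\epsilon\phi_i'>0$ on $\mathbb R_+$ if $p_i>0$ and $\epsilon$ is small.

For the last assertion, consider a resource with $p_i=0$, and write $G_i=\{g_1<\dots<g_k\}$. The heights $h_i(g_l)$ increase strictly with $l$, since $\lambda_i\ge0$. Replace $\psi_i^M$ by a $C^1$ piecewise cubic staircase, as follows. It equals $h_i(g_1)$ on $(-\infty,g_1]$. On $[g_l,g_l+1/M]$ it rises strictly to $h_i(g_{l+1})$, or to $M$ if $l=k$. It is constant elsewhere. Each $r^j$ is still a local minimizer of $\Phi_M$, and $\Phi_M(r^j)=H(r^j)$.

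Suppose that $z^M\in D_j\setminus\{r^j\}$ satisfies $\Phi_M(z^M)\le H(r^j)$ along a sequence $M\to\infty$. We may assume $z^M\to z\in D_j$. Then $z_i\in G_i$ if $p_i>0$, and $z_i\le\max G_i$ if $p_i=0$. Round each coordinate of $z$ up to $G_i$, obtaining $\hat z\in(D_j+N)\cap G$. For large $M$ and every $i$,

$$\psi_i^M(z_i^M)\ge h_i(\hat z_i).$$

Equality requires $z^M_i=\hat z_i$ if $p_i>0$, and $z_i^M\le\hat z_i$ if $p_i=0$. By the second property in Lemma 2, $\hat z=r^j$ and equality holds for every $i$. Thus $r^j-z^M\in N$, and the first property gives $z^M=r^j$, a contradiction. Lemma 1 now applies for large $M$. □

Neither the degree nor the lack of convexity is an artifact of this construction.

**Proposition 2.** *For all $m,n\geq1$, there are $n$ NLP agents with linear usage and a nonempty open set of positive supplies at which no polynomial tariff of degree less than $2n$, separable or not, coordinates the system. If $n\ge3$, no convex tariff coordinates it at these supplies either.*

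*Proof.* Let $\mathbf 1$ be the vector of ones, and put

$$X^j=[0,2n+1],\quad R^j(x)=x\mathbf 1,\quad I_j=[2j-1,2j],\quad f_j(x)=x-\operatorname{dist}(x,I_j)^2.$$

Suppose $\rho=\min_i\bar R_i$ lies in $(n^2,n^2+n)$. The optimal profiles are exactly those with $x^j\in I_j$ and $\sum_jx^j=\rho$.

Let $T$ coordinate the system, and put $\phi(t)=T(t\mathbf 1)-t$. Then $\phi+\operatorname{dist}(\cdot,I_j)^2$ has a unique minimizer $t_j$ on $X^j$, and $t_j\in I_j$. In particular, $\phi$ is not constant on any $I_j$.

Suppose $T$ is a polynomial of degree less than $2n$. The point $t_j$ is interior to $X^j$, and the squared distance has derivative zero there. So $\phi'(t_j)=0$. Since $t_j$ minimizes $\phi$ on the nondegenerate interval $I_j$, we also have $\phi''(t_j)\ge0$. Write $\phi'=\omega v$, where $\omega(t)=\prod_j(t-t_j)$ and $v$ is zero or has degree at most $n-2$. The coefficient of $t^{n-1}$ in Lagrange's interpolation formula for $v$ gives

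$$0=\sum_j\frac{v(t_j)}{\omega'(t_j)}=\sum_j\frac{\phi''(t_j)}{\omega'(t_j)^2}.$$

Every term is nonnegative, so $v$ vanishes at all $n$ points. Hence $v=0$ and $\phi$ is constant, a contradiction.

Suppose instead that $T$ is convex and $n\ge3$. The first-order condition gives $0\in\partial\phi(t_j)$. So $t_1$ and $t_3$ both minimize $\phi$, which is then constant on $[t_1,t_3]\supset I_2$. This is again a contradiction. □

## The Number of Price Parameters

Linear and augmented prices have about $m$ adjustable numbers, regardless of the number of agents. We now ask how many exact coordination requires. Some regularity must be imposed, since an arbitrary encoding can store several real numbers in one. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is.

**Definition 3** (Catalog). A *catalog of dimension $d$* is a countable collection of semialgebraic functions $T:\Theta\times\mathbb R^m_+\to\mathbb R$, each with its own parameter set $\Theta\subset\mathbb R^d$, such that every $T(\theta,\cdot)$ is a tariff. The catalog coordinates a system if one of these tariffs does. □

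Thus real parameters are counted, while discrete choices, such as a degree or a list of rational knots, are not. We write $\operatorname{ri}$ for relative interior.

**Definition 4** (Regular Supply). A supply is *regular* if it has a shadow price at which every $D_j$ is convex and $B$ meets $\operatorname{ri}\sum_jD_j$. □

**Proposition 3.** *Fix the number $m$ of resources.*

1. *The least dimension of a catalog that coordinates every system of $n$ NLP agents at every supply $\bar R>0$ is $mn$.*
2. *One catalog of dimension $2m$, consisting of separable $C^1$ piecewise polynomial tariffs, coordinates every system of any number of NLP agents at every regular supply.*
3. *For $n\ge2$, the least dimension of a catalog that coordinates every system of $n$ NLP agents with linear usage, at Lebesgue-almost every supply, is $2m$.* □

The restriction to linear usage in Part 3 holds automatically if agents may discard part of what they buy. In that case an activity is a pair $(x,r)$ with $R^j(x)\le r\le\rho\mathbf 1$ for a large constant $\rho$, and its usage is $r$.

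We begin with the upper bound in Part 1.

**Lemma 4.** *Every system of $n$ NLP agents with a shadow price is coordinated by a separable polynomial tariff of degree at most $2n$ in which the coefficients of $r_i^{n+1},\dots,r_i^{2n}$ are rational for every $i$.*

*Proof.* Take the polynomial tariff $T=\sum_iT_i$ constructed for Proposition 1. By Eq. 5, the expression in Eq. 3 is at least $\epsilon\|R^j(x)-r^j\|^2$ when $R^j(x)$ is near $r^j$. It is positive whenever $R^j(x)\ne r^j$. By compactness, it is at least $\kappa\|R^j(x)-r^j\|^2$ on all of $X^j$, for some $\kappa>0$.

Let $k=|G_i|$, and add to $T_i$ the polynomial

$$\Delta_i(t)=\int_0^tv_i(s)\prod_{g\in G_i}(s-g)\,ds,\qquad\deg v_i\le k-1.$$

Its derivative vanishes on $G_i$. If the coefficients of the $v_i$ are small, Taylor's theorem gives

$$\Big|\sum_i\big(\Delta_i(z_i)-\Delta_i(r_i^j)\big)\Big|\le\tfrac\kappa2\|z-r^j\|^2\qquad\text{for }z\in R^j(X^j).$$

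The best responses are then unchanged. The linear map from $v_i$ to the coefficients of $t^{k+1},\dots,t^{2k}$ in $\Delta_i$ is triangular and invertible. An arbitrarily small $v_i$ therefore makes these coefficients of $T_i+\Delta_i$ rational, and all higher ones are zero. □

These tariffs form a catalog of dimension $mn$. To reach dimension $2m$ at a regular supply, we place all but $m$ of the wells at rational positions. The obstacle is that several agents may have to share a well. We deal with it by separating the agents as far as possible first.

**Lemma 5.** *At a regular supply, there are wells, with rational heights, and bundles $r^j\in D_j$ with $\sum_jr^j\in B$, such that each $r^j$ is the unique minimizer of $H$ on $D_j\cap\Omega$. All the wells have rational endpoints, except for at most $m$ wells that are single points.*

*Proof.* Fix $b\in B\cap\operatorname{ri}\sum_jD_j$. We use the facts that, for convex sets, relative interiors commute with sums and linear maps [13, §6].

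A *frame* consists of the following data. For each resource $i$ there is a finite family $C_i$ of disjoint compact intervals with rational endpoints. Each interval $c$ has a rational height $h_c$. Each agent $j$ is assigned one interval $c(j,i)\in C_i$ for each $i$. A *box* is a product of one interval from each $C_i$, and its height is the sum of their heights. Writing $Q_j=\prod_ic(j,i)$, we require:

- (F1) Every interval is assigned to some agent.
- (F2) $Q_j$ meets $D_j$, and every other box meeting $D_j$ is strictly higher.
- (F3) $b\in\operatorname{ri}\sum_j(D_j\cap Q_j)$.

One sufficiently large interval per resource gives a frame. By (F1), a frame has at most $mn$ intervals. Choose a frame with as many intervals as possible, and let $C$ be the disjoint union of its families $C_i$.

*Step 1: Choosing a total for each interval.* Let $E_j:\mathbb R^m\to\mathbb R^C$ place coordinate $i$ in position $c(j,i)$, with zeros elsewhere. Define $S:\mathbb R^C\to\mathbb R^m$ by $(S\beta)_i=\sum_{c\in C_i}\beta_c$, so that $SE_j$ is the identity. Put

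$$Y=\sum_jE_j(D_j\cap Q_j),\qquad L=\operatorname{span}(Y-Y),\qquad L_0=L\cap\ker S.$$

By (F3), the set $\{\beta\in\operatorname{ri}Y:S\beta=b\}$ is a nonempty, relatively open subset of a translate of $L_0$.

Choose $W_0\subset C$ so that the coordinates in $W_0$ form a basis of the linear functionals on $L_0$. They are also independent on $L$. Extend them to a set $W\supset W_0$ of coordinates forming a basis of the linear functionals on $L$. Then

$$|W\setminus W_0|=\dim L-\dim L_0\le m.$$

We can now choose $\beta\in\operatorname{ri}Y$ with $S\beta=b$ and with $\beta_c$ rational for every $c\in W_0$.

Let $(r^j)$ minimize $\sum_j\|z^j\|^2$ subject to $z^j\in D_j\cap Q_j$ and $\sum_jE_jz^j=\beta$. In particular, $\sum_jr^j=b$. The minimum value is a finite convex function of the right-hand side on $Y$, so it has a subgradient $-\mu$ at $\beta\in\operatorname{ri}Y$ [13, Theorem 23.4]. It follows that

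$$r^j\text{ is the unique minimizer of }\|z\|^2+\mu^TE_jz\text{ on }D_j\cap Q_j.\tag{6}$$

*Step 2: Agents that share an interval receive the same quantity.* Suppose that $c(j,i)=c(k,i)$ but $r^j_i\ne r^k_i$ for some $i,j,k$. We construct a frame with more intervals.

Let $G_i=\{r_i^1,\dots,r_i^n\}$. Each $g\in G_i$ lies in exactly one $c\in C_i$. Choose a short compact interval $J_g$ with rational endpoints and with $g$ in its interior. Create the new interval $c\cap J_g$, with height

$$h_c+\eta\,(g^2+\mu_cg),$$

where $\eta>0$ is small. Assign Agent $j$ the new intervals containing the coordinates of $r^j$, and call its new box $Q_j'$. Then (F1) holds, and the number of intervals has increased.

The new boxes correspond to the points of the finite grid $\prod_iG_i$. If the $J_g$ are short enough, the new intervals for each resource are disjoint. Moreover, since $D_j$ is closed, a new box meets $D_j$ only if its grid point lies in $D_j$. Consider such a grid point $z\neq r^j$. If $z\notin Q_j$, its new box is higher than $Q'_j$ for small $\eta$, by the old (F2). If $z\in Q_j$, its new box is higher by Eq. 6. These finitely many strict inequalities survive a small perturbation that makes the heights rational. So (F2) holds.

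By the old (F3), we can write $b=\sum_jy^j$ with $y^j\in\operatorname{ri}(D_j\cap Q_j)$. For small $t>0$, the point $(1-t)r^j+ty^j$ lies in $\operatorname{ri}(D_j\cap Q_j)$ and in the interior of $\prod_iJ_{r^j_i}$. It therefore lies in $\operatorname{ri}(D_j\cap Q_j')$. These points sum to $b$, so (F3) holds. This contradicts the choice of the frame.

*Step 3: Choosing the wells.* By Step 2, all agents assigned to an interval $c$ receive the same quantity $g_c\in c$. This quantity is $\beta_c$ divided by the number of those agents, so it is rational for $c\in W_0$. Define one well of height $h_c$ for each $c\in C$:

$$Z_c=\{g_c\}\quad\text{if }c\in W,\qquad Z_c=c\quad\text{if }c\notin W.$$

Only the wells indexed by $W\setminus W_0$ can have irrational endpoints, and each $r^j$ lies in $\Omega$.

Let $z\in D_j\cap\Omega$ satisfy $H(z)\le H(r^j)$. By (F2), $z\in Q_j$. Hence $E_j(z-r^j)$ belongs to $L$. Its coordinates in $W$ vanish, because the corresponding wells are single points. By the choice of $W$, the whole vector vanishes, and so $z=r^j$. □

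To show that regular supplies are typical, we use a theorem of Drusvyatskiy and Lewis, which rests on Larman's work on the faces of convex bodies [15].

**Lemma 6** ([14]). *Let $F$ be a proper convex function on $\mathbb R^m$. For almost every $v\in\mathbb R^m$, every minimizer $p$ of $F(p)-v^Tp$ satisfies $v\in\operatorname{ri}\partial F(p)$.* □

**Lemma 7.** *For any system of NLP agents with linear usage, almost every supply is regular. For an arbitrary system of NLP agents, almost every supply that has a strictly positive shadow price is regular.*

*Proof.* Let $F=\sum_j\pi_j$ on $\mathbb R^m_+$, and let $F=+\infty$ elsewhere. Each $\pi_j$ is a maximum of affine functions over a compact set, so

$$\partial F(p)=-\sum_j\operatorname{conv}D_j-N,$$

where $D_j$ and $N$ are evaluated at $p$. A shadow price minimizes $F(p)+\bar R^Tp$. By Lemma 6, for almost every $\bar R>0$ every shadow price satisfies

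$$\bar R\in\operatorname{ri}\Big(\sum_j\operatorname{conv}D_j\Big)+\operatorname{ri}N.$$

So $B$ meets $\operatorname{ri}\sum_j\operatorname{conv}D_j$. If usage is linear, $D_j$ is the linear image of a convex set. If $p>0$, then $N=\{0\}$, and $D_j$ is convex by the proof of Lemma 2. □

The lower bounds use standard facts of semialgebraic geometry [16, Chapter 2]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite. An infinite semialgebraic set contains a nonconstant $C^1$ curve. A semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

**Lemma 8.** *A catalog that coordinates every system of $n$ NLP agents with linear usage, at every positive supply, has dimension at least $mn$.*

*Proof.* Define

$$\Gamma_i=\{u\in\mathbb R^m:u_1=\dots=u_{i-1}=0,\ 2u_i+\|u\|^2\le0\},\qquad K=\operatorname{conv}\bigcup_i\Gamma_i.$$

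The set $K\subset[-2,2]^m$ is compact, convex and semialgebraic, and it contains $0$. The first nonzero coordinate of any nonzero element of $K$ is negative. Hence elements of $K$ sum to zero only if all of them are zero.

For $a\in U=(2,3)^m$, let the agent of *type $a$* have feasible set $[0,5]^m$, usage $R(x)=x$, and revenue

$$f_a(x)=\mathbf 1^Tx-\operatorname{dist}(x,a+K)^2.$$

Take agents of types $a^1,\dots,a^n$ and the supply $\bar R=\sum_ja^j$. Total revenue is at most $\mathbf 1^T\bar R$. Equality requires $x^j-a^j\in K$ and $\sum_j(x^j-a^j)=0$. The unique optimum is therefore $x^j=a^j$.

For a semialgebraic tariff $T$, let $A_T$ be the set of $a\in U$ such that $a$ is the unique best response of type $a$. We claim that this semialgebraic set is finite.

Put $\phi(x)=T(x)-\mathbf 1^Tx$. For $a,a'\in A_T$,

$$\phi(a)\le\phi(a')+\operatorname{dist}(a',a+K)^2\le\phi(a')+\|a-a'\|^2,$$

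and the same holds with $a$ and $a'$ exchanged. If $A_T$ is infinite, it contains a nonconstant $C^1$ curve $a(t)$. The inequality shows that $\phi(a(t))$ has derivative zero, so it is constant.

Let $i$ be the first coordinate that is not constant along the curve, and choose $t_0$ with $a_i'(t_0)\ne0$. For $t$ close to $t_0$, on the side where $a_i(t)<a_i(t_0)$, the vector $a(t)-a(t_0)$ lies in $\Gamma_i$. So $a(t)$ is a second best response of type $a(t_0)$. This contradiction proves the claim.

Now consider one family in a catalog of dimension $d$. The semialgebraic set

$$\{(\theta,a^1,\dots,a^n):a^j\in A_{T(\theta,\cdot)}\text{ for all }j\}$$

has finite fibers over $\theta$, so its dimension is at most $d$. Its projection to $U^n$ also has dimension at most $d$. Countably many such projections cover the open set $U^n\subset\mathbb R^{mn}$, and hence $d\ge mn$. □

**Lemma 9.** *Let $n\ge2$. A catalog that coordinates every system of $n$ NLP agents with linear usage, at almost every supply, has dimension at least $2m$.*

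*Proof.* Let $p,a,z\in(1,2)^m$. Give every agent the feasible set $[0,3]^m$ and usage $R(x)=x$, and put

$$f_1(x)=p^Tx,\qquad f_j(x)=p^Tx-\|x-a\|^2\quad(j\ge2).$$

At the supply $z+(n-1)a$, the unique optimum is $(z,a,\dots,a)$.

For one family in a catalog of dimension $d$, let $A$ be the semialgebraic set of $(\theta,p,a,z)$ such that $T(\theta,\cdot)$ coordinates this system. Up to a constant, the payoff of Agent 2 is

$$(p+2a)^Tx-\|x\|^2-T(\theta,x).$$

On $A$, the pair $(\theta,p+2a)$ therefore determines the unique best response $a$. It then determines $p$, and hence Agent 1's unique best response $z$. Thus $A$ maps injectively into $\mathbb R^{d+m}$, and $\dim A\le d+m$.

The union, over the catalog, of the projections of these sets to $(p,a,z)$ is measurable. For each $(p,a)$ it contains almost every $z$, so by Fubini's theorem it has positive measure in $\mathbb R^{3m}$. Hence $d+m\ge3m$. □

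*Proof of Proposition 3.* Part 1 follows from Lemmas 4 and 8.

For Part 2, take the wells of Lemma 5. The exceptional wells lie in the disjoint rational intervals of the frame. We can therefore choose each $u_i$ to be a $C^1$ piecewise cubic with rational knots and coefficients, equal to $h_c$ on a neighborhood of each $c\in C_i$. By Lemmas 3 and 1, the tariff

$$p^Tr+\epsilon\big(\Phi_M(r)-\Phi_M(0)\big)$$

coordinates the system for suitable rational $M$ and $\epsilon$. It is separable, $C^1$ and piecewise polynomial. It is specified by finitely many rational numbers, the vector $p$, and the positions of at most $m$ wells. For each of the countably many choices of the rational data, Eq. 4 makes it a semialgebraic function of $r$ and of these at most $2m$ real numbers. These functions form the required catalog.

Part 3 follows from Part 2 and Lemmas 7 and 9. □

## Discussion

**Why Polynomial Pricing Works.** Agents whose revenues are differentiable at an interior optimum must face the same marginal price, even when they buy different quantities. A strictly convex tariff cannot offer this. A linear tariff can, but it leaves indifferences unresolved. In our construction $\nabla T(r^j)=p$ for every agent, while the tariff oscillates slightly between the target quantities. For one resource, $n$ wells and the $n-1$ crests between them give $2n-1$ zeros of $T'-p$, which accounts for the degree $2n$.

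**What the Parameter Count Measures.** In the worst case a tariff needs $mn$ real numbers, as many as a list of every agent's bundle. At a regular supply, $m$ numbers set the marginal prices and at most $m$ more clear the market. The remaining data can be rational. They still depend on the agents, and in our construction their length grows with $n$. Proposition 3 thus counts the numbers that must be tuned exactly. It does not bound the number of bits broadcast, which is the quantity studied for approximate coordination in [6].

**Finding the Prices.** Like the proposition of [3], our results concern existence. The tariff of Proposition 1 is built from a shadow price, an optimal allocation and a multiplier. Because it is not convex in general, an agent's problem under it need not be a convex program. We have not shown that any price adjustment process finds such a tariff from reported demands alone.

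## Conclusion

Augmented prices bring concave agents into equilibrium, but not always to the system optimum. Whenever a shadow price exists, a common separable polynomial tariff of degree at most $2n$ gives unique demands and exact optimality, and no lower degree does so for all systems. Within countable unions of semialgebraic families, exact coordination at all positive supplies takes $mn$ real parameters. For two or more agents with linear usage, coordination at almost every supply takes exactly $2m$.
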